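\documentclass[letterpaper,12pt]{article}
\title{\bf Linearizing the Likelihood Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\nn}{\mathbb{N}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\cc}{\mathbb{C}}

\begin{document}

\maketitle

\begin{abstract}
Ho\c sten, Khetan and Sturmfels found the maximum likelihood degree of a
generic complete intersection, and showed that it bounds that of every
complete intersection with the same degrees. An elementary proof of their
theorem is given. The likelihood equations are linear equations on a scroll,
so the formula and the bound both follow from B\'ezout's Theorem. The argument
also tells exactly when the bound is attained.
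\end{abstract}

\section{Introduction}

A discrete model in algebraic statistics is represented by a variety
$V \subset \pp^n$. Data $u \in \nn^{n+1}$ give rise to the
{\em likelihood function}
$$ L \;=\; \frac{p_0^{u_0} p_1^{u_1} \cdots p_n^{u_n}}
{(p_0+p_1+\cdots+p_n)^{u_0+u_1+\cdots+u_n}}, $$
and the {\em maximum likelihood (ML) degree} of $V$ counts the complex critical
points of $L$ on $V$ for generic $u$. Suppose that $V$ is a complete
intersection of hypersurfaces of degrees $d_1,\ldots,d_r$, and put
\begin{equation} \label{defD}
D \;=\; \sum_{i_1+\cdots+i_r \leq n-r} d_1^{i_1} \cdots d_r^{i_r}.
\end{equation}
Ho\c sten, Khetan and Sturmfels \cite[Theorem 5]{HKS} proved that the ML degree
is at most $D d_1 \cdots d_r$, with equality for generic hypersurfaces. We give
a simpler proof of both assertions.

The whole idea can be seen for a smooth conic $V = \{g=0\}$ in the plane.
With Lagrange multipliers $\lambda_0$ and $\lambda_1$, the critical equations are
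$$ \lambda_0\, p_i \,+\, \lambda_1\, p_i \frac{\partial g}{\partial p_i}
\;=\; u_i \qquad (i=0,1,2). $$
They are {\em linear} in the nine products $\lambda_0 p_i$ and
$\lambda_1 p_i p_k$. As $p$ runs over the conic, the point $(p_i p_k)$ runs over
a rational quartic curve. The nine products parametrize the ruled surface that
joins corresponding points of these two curves. Its degree is $2+4=6$. So we
expect six critical points, and fewer only if the three linear forms have a
common zero on the surface.

The proof in \cite{HKS}, which reappears in \cite[Theorem 1.10]{HS}, intersects
a generic $V$ with a determinantal variety. It uses the Cohen--Macaulay property
of that variety and the Thom--Porteous--Giambelli formula. Special $V$ are then
handled by the semicontinuity theorem \cite[Theorem 22]{CHKS}. The generic value
can also be extracted from general theorems which express the ML degree as a top
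Chern class of logarithmic differentials \cite[Theorem 4]{CHKS}, as a signed
Euler characteristic \cite{Huh}, or, via Bernstein's Theorem, as a mixed volume
\cite[Theorem 2.13]{LNRW}. Our proof needs none of these results. It treats
generic and special $V$ together, without deforming $V$, and it rests on the
Hilbert polynomial and the theorems of B\'ezout and Bertini.

The ingredients have a history. The closest precedents are the treatment of
linear models by Catanese, Ho\c sten, Khetan and Sturmfels
\cite[Theorem 13]{CHKS} and of toric models by Am\'endola et al.\
\cite[Corollary 8, Theorem 13]{ABB}. Both view the critical points as part of a
linear section of a projective variety. The former finds the degree of that
variety from its Hilbert series, and the latter detects a drop in ML degree by a
common zero of the linear forms. Counting solutions by a Hilbert function is also
the method of Khovanskii's proof of Kouchnirenko's Theorem \cite{Kho}. The
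Lagrange form of the likelihood equations is in \cite[Proposition 2]{HKS} and was
developed by Gross and Rodriguez \cite[Proposition 4]{GR}. Merging multipliers
with monomials is a form of the Cayley trick \cite{GKZ}. The degree of the
resulting scroll is classical: it is a Segre class of a split bundle
\cite[\S 3.1]{Ful}. Our contribution is to combine these ideas into a direct
proof for all complete intersections.

Section 2 constructs the scroll, locates the critical points on it, and computes
its degree. Section 3 states and proves the theorem.

\section{Likelihood Locus on a Scroll}

All varieties are complex and reduced, but possibly reducible. For a projective
variety $X$ we write $\widehat X$ for its affine cone and $\cc[X]$ for its
homogeneous coordinate ring. Beyond the basic properties of varieties, we quote
three textbook facts.

\begin{description}
\item[Hilbert] \cite[\S I.7]{Har}. If $X$ is projective of dimension $m$, then
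$\dim \cc[X]_k = \deg(X)\, k^m/m! + O(k^{m-1})$ as $k \to \infty$.

\item[B\'ezout] \cite[\S 8.4]{Ful}. Intersect a projective variety $X$ of pure
dimension with hypersurfaces of degrees $e_1,\ldots,e_s$. The degrees of the
irreducible components of the intersection add up to at most
$e_1 \cdots e_s \deg(X)$. Equality holds if the intersection is transversal at
every point.

\item[Bertini] \cite[\S II.8, \S III.10]{Har}. A generic hypersurface of given
degree meets a given smooth variety transversally. For a morphism from a variety
of pure dimension $s$ to $\cc^s$, the generic fiber is a finite (possibly empty)
set of smooth points at which the differential is bijective.
\end{description}

Let $g_1,\ldots,g_r \in \cc[p_0,\ldots,p_n]$ be forms of positive degrees
$d_1,\ldots,d_r$ whose zero set $V \subset \pp^n$ has codimension $r$. Thus $V$
has pure dimension $m = n-r$. It is convenient to add
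$$ g_0 = p_0 + p_1 + \cdots + p_n \qquad \hbox{and} \qquad d_0 = 1. $$
As in \cite{HKS}, a point of $V$ is {\em regular} if the Jacobian matrix of
$g_1,\ldots,g_r$ has rank $r$ there. When these forms generate the ideal of $V$,
the regular points are just the smooth points.

\begin{df}
Write $\mathcal U$ for the set of regular points of $V$ at which
$p_0 \cdots p_n\, g_0 \neq 0$. For $u \in \cc^{n+1}$, the {\em likelihood locus}
$Z_u$ is the zero set of the one-form $d \log L$ on the manifold $\mathcal U$.
The {\em ML degree} of $V$ is the cardinality $|Z_u|$ for generic $u$.
\end{df}

Consider the $(r+1) \times (n+1)$-matrix
$$ \tilde J(p) \;=\; \Bigl( p_i \frac{\partial g_j}{\partial p_i}
\Bigr)_{0 \leq j \leq r,\; 0 \leq i \leq n}. $$
By Euler's relation, row $j$ sums to $d_j g_j(p)$. So, for $p \in \widehat V$ and
any row vector $\lambda = (\lambda_0,\ldots,\lambda_r)$,
\begin{equation} \label{euler}
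\hbox{the coordinates of } \lambda \tilde J(p) \hbox{ sum to }
\lambda_0\, g_0(p).
\end{equation}

Let $\nu_j(p)$ be the vector of all monomials of degree $d_j$ in $p$, and set
$$ y(p,\lambda) \;=\; \bigl( \lambda_0 \nu_0(p),\, \lambda_1 \nu_1(p),\, \ldots,\,
\lambda_r \nu_r(p) \bigr) \;\in\; \cc^N. $$
We define $\widehat Y$ to be the set of all $y(p,\lambda)$ with
$p \in \widehat V$ and $\lambda \in \cc^{r+1}$. The pairs
$(p,y) \in V \times \cc^N$ such that block $j$ of $y$ is a multiple of
$\nu_j(p)$ for all $j$ form a vector subbundle of rank $r+1$, and $\widehat Y$ is
its projection to $\cc^N$. The image is closed because $V$ is projective. The
projection is injective off the zero section, because any nonzero block of $y$
determines the point $p \in V$. Hence $\widehat Y$ is the cone over a projective
variety $Y$ of pure dimension $m+r = n$. We call $Y$ the {\em scroll}.

The entries in row $j$ of $\tilde J$ are forms of degree $d_j$. Therefore there
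is a {\em linear} map $\pi : \cc^N \to \cc^{n+1}$ with
\begin{equation} \label{linear}
\pi\bigl(y(p,\lambda)\bigr) \;=\; \lambda \tilde J(p).
\end{equation}
We take $\pi$ to be the identity on the block $\lambda_0 \nu_0(p) = \lambda_0 p$,
so it is surjective.

\begin{prop} \label{fiber}
For generic $u$, the likelihood locus $Z_u$ is in bijection with the set of
solutions $y \in \widehat Y$ of the linear system $\pi(y) = u$.
\end{prop}

\begin{proof}
The row space of $\tilde J(p)$ depends only on the projective point $p \in V$.
Those row spaces which have dimension at most $r$ sweep out a constructible subset
of $\cc^{n+1}$ of dimension at most $m+r = n$. Choose $u$ outside this subset and
with $u_0 \cdots u_n (u_0 + \cdots + u_n) \neq 0$.

We represent points $p \in \mathcal U$ in the chart $g_0 = 1$, where
$d \log L = \sum u_i\, dp_i/p_i$. The tangent space of $\mathcal U$ is the common
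kernel of $dg_0,\ldots,dg_r$. Thus $p \in Z_u$ if and only if
$\sum u_i\, dp_i/p_i = \sum \lambda_j\, dg_j$ at $p$ for some $\lambda$, that is,
$\lambda \tilde J(p) = u$. By the choice of $u$, the matrix $\tilde J(p)$ then has
rank $r+1$, so $\lambda$ is unique. In this way each $p \in Z_u$ yields one
solution $y(p,\lambda)$, and that solution determines~$p$.

Conversely, let $y = y(p,\lambda)$ be any solution, so $\lambda \tilde J(p) = u$.
By (\ref{euler}) we have $g_0(p) \neq 0$. Rescaling $p$ and the $\lambda_j$
without changing $y$, we may assume $g_0(p) = 1$. No $p_i$ vanishes, since $p_i$
divides column $i$ of $\tilde J$ and $u_i \neq 0$. By the choice of $u$, the rows
of $\tilde J(p)$ are independent, so $p$ is regular. Hence $p \in \mathcal U$, and
$p \in Z_u$ by the previous paragraph.
\end{proof}

\begin{prop} \label{degree}
The scroll $Y$ has degree $D \cdot \deg(V)$.
\end{prop}

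\begin{proof}
The ring $\cc[Y]$ is the subring of $\cc[V][\lambda_0,\ldots,\lambda_r]$ generated
by the coordinates of $y(p,\lambda)$. Multiplying $a_j$ coordinates from block
$j$, for $j = 0,\ldots,r$, gives $\lambda^a$ times an arbitrary monomial in $p$ of
degree $a \cdot d = a_0 d_0 + \cdots + a_r d_r$. Therefore
\begin{equation} \label{graded}
\cc[Y]_k \;=\; \bigoplus_{|a| = k} \lambda^a \, \cc[V]_{a \cdot d}.
\end{equation}
Here and below, $a$ and $i$ range over $\nn^{r+1}$, and $|a| = a_0+\cdots+a_r$.
For $|a| = k$ we have $k \leq a \cdot d \leq k \max_j d_j$. Hilbert's formula and
the multinomial theorem give, uniformly in $a$,
\begin{align*}
\dim \cc[V]_{a \cdot d}
&\;=\; \deg(V)\, \frac{(a \cdot d)^m}{m!} \,+\, O(k^{m-1}) \\
&\;=\; \deg(V) \sum_{|i| = m} d_0^{i_0} \cdots d_r^{i_r}
\binom{a_0}{i_0} \cdots \binom{a_r}{i_r} \,+\, O(k^{m-1}).
\end{align*}
We sum this over the $O(k^r)$ vectors $a$ in (\ref{graded}). For each $i$ with
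$|i| = m$,
$$ \sum_{|a| = k} \binom{a_0}{i_0} \cdots \binom{a_r}{i_r}
\;=\; \binom{k+r}{n}, $$
since both sides are the coefficient of $t^k$ in
$\prod_j t^{i_j}/(1-t)^{i_j+1} = t^m/(1-t)^{n+1}$. As $d_0 = 1$, the sum
$\sum_{|i|=m} d_0^{i_0} \cdots d_r^{i_r}$ is the number $D$ in (\ref{defD}). Hence
\[ \dim \cc[Y]_k \;=\; D \cdot \deg(V)\, \frac{k^n}{n!} \,+\, O(k^{n-1}).
\qedhere \]
\end{proof}

\section{The ML Degree of a Complete Intersection}

The first and last assertions below make up \cite[Theorem 5]{HKS}. The middle one
comes out of the proof at no extra cost.

\begin{thm} \label{main}
The complete intersection $V$ has ML degree at most $D d_1 \cdots d_r$.
This value is attained if and only if $\tilde J(p)$ has rank $r+1$ at every point
$p \in V$. In particular, it is attained for generic $g_1,\ldots,g_r$.
\end{thm}

For a hypersurface of degree $d$ the bound reads $d + d^2 + \cdots + d^n$, which
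gives the number $2+4$ of the Introduction. For a linear space $V$, the scroll is
the Segre variety $\pp^m \times \pp^r$, and the bound is its degree $\binom{n}{r}$.

\begin{proof}[Proof of Theorem \ref{main}]
Fix a generic $u$. The condition $\pi(y) \in \cc u$ is given by $n$ hyperplanes
$H_1,\ldots,H_n$. A point of $Y$ on all of them either lies in the closed set
$B = \{ y \in Y : \pi(y) = 0 \}$ or has a unique representative with
$\pi(y) = u$. Points of the second kind are finite in number, because
$\dim \widehat Y = n+1$, and Proposition \ref{fiber} identifies them with $Z_u$.
Thus
$$ Y \cap H_1 \cap \cdots \cap H_n \;=\; Z_u \,\sqcup\, B, $$
and each point of $Z_u$ is a component of this intersection. B\'ezout's Theorem
and Proposition \ref{degree} give
\begin{equation} \label{chain}
|Z_u| \;\leq\; \deg(Y) \;=\; D \cdot \deg(V) \;\leq\; D d_1 \cdots d_r,
\end{equation}
and the first inequality is strict if $B \neq \emptyset$.

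By (\ref{linear}), the set $B$ is empty if and only if $\tilde J$ has rank $r+1$
everywhere on $V$. Suppose this is so. Then all points of $V$ are regular, so the
hypersurfaces $g_1 = 0, \ldots, g_r = 0$ meet transversally. Also, by Bertini's
Theorem, each solution of $\pi(y) = u$ is a smooth point of $\widehat Y$ whose
tangent space is mapped isomorphically onto $\cc^{n+1}$ by $\pi$. The equations of
$H_1,\ldots,H_n$ remain independent on that tangent space, so these hyperplanes
meet $Y$ transversally. Both inequalities in (\ref{chain}) are therefore
equalities.

Finally, let $g_1,\ldots,g_r$ be generic. Any proper subset of the linear forms
$p_0,\ldots,p_n,g_0$ is independent. Apply Bertini's Theorem $r$ times to each of
the finitely many linear spaces that such subsets define, including $\pp^n$. It
shows that, at every $p \in V$, the differentials of $g_1,\ldots,g_r$ and of those
forms among $p_0,\ldots,p_n,g_0$ which vanish at $p$ are linearly independent. Now
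suppose $\lambda \tilde J(p) = 0$. This says that
$$ \lambda_0\, dg_0 + \lambda_1\, dg_1 + \cdots + \lambda_r\, dg_r
\;\in\; {\rm span} \{\, dp_i : p_i = 0 \,\} \qquad \hbox{at } p. $$
By (\ref{euler}), either $\lambda_0 = 0$ or $g_0(p) = 0$. In both cases the
relation involves only the independent differentials just listed, so
$\lambda = 0$. Hence $\tilde J(p)$ has rank $r+1$.
\end{proof}

\begin{ex}
The circle inscribed in the probability triangle has ML degree three
\cite[Example 4]{HKS}, although its scroll has degree six. To see where the other
three points went, parametrize the circle by $p_i = s_i^2$ with $s_0+s_1+s_2 = 0$.
Up to a constant factor, the rows of $\tilde J$ become $(s_0^2,s_1^2,s_2^2)$ and
$s_0 s_1 s_2 \cdot (s_0,s_1,s_2)$. They are dependent exactly when
$s_0 s_1 s_2 = 0$. So $B$ consists of three points, one over each point where the
circle touches the triangle. \qed
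\end{ex}

\begin{rem}
Let $V \subset \pp^n$ be any irreducible variety of codimension $r$, and choose
forms $g_1,\ldots,g_r$ in its ideal whose Jacobian has rank $r$ somewhere on $V$.
The smooth points of $V$ where this rank drops form a set of dimension less than
$m$. Each of them with $p_0 \cdots p_n\, g_0 \neq 0$ is critical only for $u$ in a
linear space of dimension $r+1$, so none is critical for generic $u$. The proof of
$|Z_u| \leq D \cdot \deg(V)$ did not use that $V$ is the entire zero set of the
$g_j$. Hence the ML degree of $V$ is at most $D \cdot \deg(V)$. For a general
twisted cubic curve this bound is $15$, while $D d_1 d_2 = 20$ and the true value
is $13$; compare \cite[Remark 1.13]{HS}.
\end{rem}

\end{document}
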